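\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{One Projection Determines the New Holes\\ in a Deformed Rough Random Template}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

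\maketitle
\begin{abstract}
Template-based reconstruction uses a known image to make up for missing tomographic data.
The existing theory shows that the reconstructions fit the data, but not that a change of topology can be identified from few views.
We settle this question in dimension $d\in\{2,3\}$ for templates that are the sum of a bounded $\BV$ image and a known realization of a random texture with Hurst exponent $\alpha$.
The target arises by cutting out an arbitrary set of finite perimeter, applying an unknown $H^s$ diffeomorphism with $s>d/2+1$, and adding an unknown $\BV$ source.
For $\alpha\le 1/2$, almost surely, one noise-free projection determines the holes of every such target up to a diffeomorphism.
Two projections determine the removed set and the motion of the remaining material, even if the latter is torn into finitely many pieces.
For $\alpha<1/2$ and without tearing, the recovery is H\"older stable under a priori bounds, which yields convergence rates for a variational model.
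The threshold is sharp: for $\alpha>1/2$, no finite set of projections determines the number of holes.
In the plane, this failure persists without deformation and source, provided that the $\BV$ part is $C^1$ on some open set.
\end{abstract}

\section{Introduction}\label{sec:intro}
In follow-up examinations and in materials testing, an object is first scanned thoroughly and later observed through only a few X-ray projections.
The first scan provides a template $T$, and the later state is the target $U$.
In between, the object deforms, and it may develop cavities, inclusions or cracks.
These changes of topology are often the reason for the second scan.
We ask how many projections are needed to identify them.

\paragraph{Indirect image matching}
Let $\Omega=(0,1)^d$, and let $K$ collect the projections $K_\theta$ in finitely many directions $\theta$.
The models in \cite{CO18,LNOS20} seek the target in the form $T\circ\varphi_v^{-1}$, where $\varphi_v$ is the time-one flow of a velocity field $v$.
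They cannot change the topology.
This restriction was lifted in \cite{GCO20} by means of metamorphosis, and by Neumayer and Topalovic \cite{NT21} with the model
\begin{equation}\label{eq:NT}
\min_{v,z}\ \tfrac12\bigl\|K(T\circ\varphi_v^{-1}+z)-g\bigr\|^2+\lambda_1\|v\|_{\mathcal V}^2+\lambda_2\TV(z),
\end{equation}
in which a source $z$ accounts for new structures.
With ten or twelve views, they recover an added square in a phantom and an added hole in a lotus root.
Their convergence result \cite[Thm.~3.4]{NT21} states that the reconstructions approach \emph{some} image with the correct data.
Whether this image has the correct deformation or the correct holes is left open.
They also caution that the attainable detail of new structures is limited by the amount of data.

Without a template, such a limitation is classical.
Finitely many projections determine neither a function \cite{SSW77} nor a set \cite{Lor49}, and positive results restrict the shapes.
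For instance, four suitable directions determine planar convex bodies \cite{GM80}, and the single-view method in \cite{KLB21} uses a dictionary of known shapes.
The structural guarantees for total variation (TV) regularization in \cite{DDP24} presuppose identifiability and a source condition.
On the other hand, experiments in digital volume correlation show that a reference scan and very few radiographs can reveal displacements \cite{LRH15} and damage \cite{MKJ23}.
These experiments rely on the microstructure of the specimen.

\paragraph{Proposed model}
A new hole changes the gray values, but it also erases the fine structure that was there before.
To record this, we supplement the source with a \emph{mask} $a\ge0$ and consider targets
\begin{equation}\label{eq:model}
R_{\varphi,a,z}=(aT)\circ\varphi^{-1}+z,\qquad a\in\BV(\Omega)\cap L^\infty(\Omega),\quad z\in\BV(\Omega).
\end{equation}
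The choice $a=1$ gives the images in \eqref{eq:NT}.
The choice $a=1-\one_B$ cuts out a set $B$ of finite perimeter, which may have any number of components, nested or knotted in any way.
The source can refill these holes and alter the intensities elsewhere.
For the template, we take
\begin{equation}\label{eq:template}
T=T_0+X\quad\text{on }\Omega,\qquad T_0\in\BV(\Omega)\cap L^\infty(\Omega),
\end{equation}
where $X$ is a random texture with Hurst exponent $\alpha\in(0,1)$, such as a Mat\'ern field or a wavelet series with random signs.
Smaller $\alpha$ means a rougher texture.
Its amplitude may be arbitrarily small, and its realization is known as part of $T$.

\paragraph{Contributions}
Let $d\in\{2,3\}$, and let the deformations be of class $H^s$ with $s>d/2+1$.
This includes the choice $H^3$ of \cite{NT21}.
We show that the number of views needed to identify the holes jumps from one to infinity at $\alpha=1/2$, and that it does not depend on their complexity.
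\begin{itemize}
\item Let $\alpha\le1/2$.
Almost surely, one noise-free projection determines the set $\{a=0\}$, and hence the holes of the target up to a diffeomorphism of $\Omega$.
The viewing direction need not be known.
Two projections determine $a$ and the restriction of $\varphi$ to $\{a>0\}$, also if the template is torn into finitely many pieces (Theorem~\ref{thm:ident}).
This holds for all targets simultaneously, so the holes may depend on the texture.
The same conclusions hold for a residual set of templates in $L^2(\Omega)$.
\item Let $\alpha<1/2$.
For untorn targets with a priori bounds, the recovery is H\"older stable (Theorem~\ref{thm:stab}), and a masked version of \eqref{eq:NT} converges from two views at an algebraic rate.
For Gaussian textures, the holes can still be recovered if they contain material with an unknown independent texture of the same roughness (Theorem~\ref{thm:material}).
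\item Let $\alpha>1/2$.
Almost surely, for any finite set of views, a $\BV$ source can hide a hole completely.
If $d=2$ and $T_0$ is $C^1$ on some open set, then two images with different numbers of holes have the same data even without deformation and source (Theorem~\ref{thm:sharp}).
\end{itemize}
A general source $z$ is only determined up to the kernel of $K$, which is unavoidable.

The mechanism is that a known texture acts like a coded aperture inside the object.
The closest mathematical result known to us is due to Jalali and Yuan \cite{JY19}.
By concentration and a union bound, they approximately recover a compressible discrete video from one sum of frames that are multiplied by known independent random masks.
We follow the same principle.
In our setting, however, the code is correlated, it is moved by an unknown diffeomorphism, and we aim at exact uniqueness in the continuum.
The idea that a sufficiently rough signal determines its coefficient modulo smoother terms is also known from rough path theory \cite{FS13,HP13}.

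\paragraph{Outline}
Section~\ref{sec:prelim} introduces the deformations, the textures and two standard tools.
In Section~\ref{sec:fine}, we prove a uniform lower bound for the fine scales of a projection.
Identifiability and stability are deduced in Section~\ref{sec:ident}.
Section~\ref{sec:sharp} treats $\alpha>1/2$, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\in\{2,3\}$, $m=d-1$, $s>d/2+1$ and $\Omega'=(-1,2)^d$.
Images on $\Omega$ are extended by zero.
By $\varrho_r$ we denote a standard mollifier on $\R^d$ supported in the ball of radius $r$.

\paragraph{Diffeomorphisms}
Let $\mathcal D$ consist of the $C^1$ diffeomorphisms $\varphi$ of $\R^d$ with $\varphi-\Id\in H^s(\R^d,\R^d)$ and $\varphi=\Id$ outside $\Omega$.
The \emph{size} of $\varphi$ is the maximum of $\|\varphi-\Id\|_{H^s}$ and $\|D\varphi^{-1}\|_\infty$.
It controls $\|D\varphi\|_\infty$ and $\|D^2\varphi\|_2$.
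We set $\mathcal V=L^2([0,1],H_0^s)$, where $H_0^s$ is the closure of $C_c^\infty(\Omega,\R^d)$ in $H^s(\R^d,\R^d)$.
For $v\in\mathcal V$, the time-one flow $\varphi_v$ belongs to $\mathcal D$, and its size is bounded in terms of $\|v\|_{\mathcal V}$, see \cite[Thm.~4.4, Lem.~3.5 and Rem.~3.6]{BV17}.

\paragraph{Total variation and projections}
We use the norm $\|u\|_{\BV}=\|u\|_1+|Du|(\R^d)$, which on $\BV(\Omega)$ is equivalent to $\|u\|_1+\TV(u)$.
The space $\BV\cap L^\infty$ is an algebra, $\BV$ is invariant under bi-Lipschitz changes of variables, and $\|u-\varrho_r*u\|_1\le r|Du|(\R^d)$, see \cite[Chap.~3]{AFP00}.

For $\theta\in\mathbb S^{d-1}$, let $P_\theta\in\R^{m\times d}$ be any matrix with orthonormal rows and kernel $\R\theta$.
The projection of $u$ is $K_\theta u(t)=\int_\R u(P_\theta^{\mathrm T}t+y\theta)\dx y$ for $t\in\R^m$.
This operator does not increase the $L^1$ norm or the $\BV$ norm.
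Writing $f_\#$ for the push-forward and identifying measures with their densities, we have
\begin{equation}\label{eq:push}
K_\theta(u\circ\varphi^{-1})=(P_\theta\varphi)_\#(u\det D\varphi).
\end{equation}

\paragraph{Textures}
Let $\alpha\in(0,1)$ and $\gamma=d/2+\alpha$.
A \emph{texture with exponent $\alpha$} is a random field $X=\sum_n\xi_nX_n$ on $\R^d$ with the following properties:
\begin{enumerate}
\item The $\xi_n$ are independent and identically distributed with mean zero and variance one, and they are either Gaussian or bounded.
\item The $X_n$ are deterministic continuous functions, and almost surely the series converges locally uniformly.
\item There are $c,C>0$ such that, for all compactly supported finite signed measures $\mu$,
\begin{equation}\label{eq:cov}
c\|\mu\|_{H^{-\gamma}}\le\sd\langle X,\mu\rangle=\Bigl(\sum_n\langle X_n,\mu\rangle^2\Bigr)^{1/2}\le C\|\mu\|_{H^{-\gamma}}.
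\end{equation}
\end{enumerate}
Here, $\sd$ is the standard deviation.
One example is the Mat\'ern field, i.e., the stationary Gaussian field with spectral density $(1+|\omega|^2)^{-\gamma}$, which has such an expansion by \cite{IN68}.
For another one, take a compactly supported orthonormal $C^3$ wavelet basis, multiply the elements of level $j\ge0$ by $2^{-j\gamma}$, and let the $\xi_n$ be random signs.
Then \eqref{eq:cov} is the wavelet characterization of Sobolev spaces \cite{Mey92}.
Positive multiples of textures are textures.

By Khintchine's inequality, every moment norm of $\langle X,\mu\rangle$ is bounded by a multiple of its standard deviation.
Since $\|\delta_x-\delta_y\|_{H^{-\gamma}}\le C|x-y|^\alpha$, Kolmogorov's criterion shows that
\[
[X]\coloneqq\|X\|_{C^\beta([-2,3]^d)},\qquad\beta\coloneqq7\alpha/8,
\]
is almost surely finite.
Splitting $X=(X-\varrho_\eps*X)+\varrho_\eps*X$, we obtain for $\eps\le1$ and every $\BV$ vector field $u$ supported in $\overline{\Omega'}$ that
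\begin{equation}\label{eq:pairing}
|\langle X,\Div u\rangle|\le C[X]\,\eps^\beta\bigl(|Du|(\R^d)+\eps^{-1}\|u\|_1\bigr).
\end{equation}

\paragraph{Concentration and entropy}
Let $Z=\sum_n\xi_nZ_n$ converge in mean in $L^1(\R^m)$, and let $\varsigma$ be a positive upper bound for $\sd\int\zeta Z\dx\tau$ over all $\|\zeta\|_\infty\le1$.
If $\Lambda\colon L^1(\R^m)\to\R$ is convex and $1$-Lipschitz, then
\begin{equation}\label{eq:conc}
\mathbb P\bigl(|\Lambda(Z)-\E\Lambda(Z)|>t\varsigma\bigr)\le Ce^{-ct^2}\qquad\text{for } t>0,
\end{equation}
where $c,C>0$ depend only on the law of $\xi_1$.
Indeed, for finite sums $\Lambda(Z)$ is a convex $\varsigma$-Lipschitz function of $(\xi_n)$ in the Euclidean norm.
Hence, \eqref{eq:conc} is the Gaussian concentration inequality or Talagrand's inequality, see \cite{Led01}, and the general case follows by passing to the limit.

Further, we use two entropy bounds of Birman and Solomyak \cite{BS67}.
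For $h\le1$, the unit ball of $H^s(\Omega')$ is covered by $\exp(Ch^{-d/s})$ balls of radius $h$ in $L^\infty$.
The unit ball of $W^{1,1}(\Omega')$, and by approximation that of $\BV(\Omega')$, is covered by $\exp(Ch^{-d})$ balls of radius $h$ in $L^1$.

\section{Fine Scales of a Projection}\label{sec:fine}
In this section, $X$ is a texture with exponent $\alpha\le1/2$, so that $1<\gamma\le2$.
At scale $\eps$, a projection of $X$ oscillates with amplitude about $\eps^{\alpha+1/2}$, whereas a $\BV$ function oscillates on average with amplitude $O(\eps)$.
We show that no choice of masks and deformations can cancel the former oscillations, unless the masks themselves cancel.

\paragraph{Setting}
Fix $M\in\N$.
Let $\mathcal P_M$ be the set of pairs $p=(f,b)$, where $f=P_\theta\varphi$ with arbitrary $P_\theta$ and $\varphi\in\mathcal D$ of size at most $M$, and where $b\in\BV(\Omega)$ satisfies $\|b\|_\infty,\|b\|_{\BV}\le M$.
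The weight $b$ may change sign.
To a tuple $\p=(f_l,b_l)_{l=1}^M\in\mathcal P_M^M$, we associate the data
\[
g_\p=\sum_l(f_l)_\#(b_lX).
\]
The constants in $\lesssim$ are deterministic.
They may depend on $M$, $s$, $d$ and the law of $X$, but not on $\p$ or on the scale $\eps$, which always ranges over $\{2^{-k}:k\ge2\}$.

Fix a nonzero $\chi\in C_c^\infty(\R^m)$ supported in the unit ball, and put $\Phi=\partial_1\chi$ and $\psi=\partial_1^2\chi$.
We write $\chi_\eps=\eps^{-m}\chi(\cdot/\eps)$, and likewise $\Phi_\eps$ and $\psi_\eps$.
The data are analyzed with the filter
\[
F_\eps g(\tau)=\eps^{-\alpha-1/2}\int\psi_\eps(t-\tau)g(t)\dx t,\qquad\tau\in\R^m.
\]
Then $F_\eps g_\p(\tau)=\eps^{-\alpha-1/2}\langle X,u_{\p,\tau}\rangle$, and our aim is to control the mass of the test functions
\[
u_{\p,\tau}=\sum_lb_l\,\psi_\eps(f_l-\tau),\qquad\text{namely}\qquad A_\eps(\p)=\int\|u_{\p,\tau}\|_1\dx\tau.
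\]
A change of variables shows for $(f,b)\in\mathcal P_M$ that
\begin{equation}\label{eq:tube}
|\{x\in\Omega':|f(x)-\tau|\le r\}|\lesssim r^m.
\end{equation}
In particular, $\|u_{\p,\tau}\|_1\lesssim1$.
By Fubini's theorem, also $A_\eps(\p)\lesssim1$.

To suppress the low frequencies of $X$, we replace $u_{\p,\tau}$ by an exact second derivative.
For $p=(f,b)$, let $e$ be the first column of $Df^{\mathrm T}(Df\,Df^{\mathrm T})^{-1}$.
Then $e\cdot\nabla(\zeta\circ f)=(\partial_1\zeta)\circ f$ for all $\zeta\in C^1(\R^m)$.
As the singular values of $Df$ are bounded from above and below, $e$ is a bounded Lipschitz function of $Df$.
Hence, $be$ and the matrix field $W=b\,e\otimes e$ are bounded in $\BV\cap L^\infty$.
With $W_\eps=\varrho_\eps*W$, we define
\[
Y_{p,\tau}=W_\eps\,\chi_\eps(f-\tau),\qquad\mu_{p,\tau}=\eps^2\Div\Div Y_{p,\tau},\qquad Z_p(\tau)=\eps^{-\alpha-1/2}\langle X,\mu_{p,\tau}\rangle.
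\]
For tuples, $\mu_{\p,\tau}$ and $Z_\p$ are the corresponding sums, and $\sigma_\p(\tau)=\sd Z_\p(\tau)$.
The dependence on $\eps$ is not displayed.
Note that $\mu_{\p,\tau}\in L^2$ is supported in $\Omega'$, and that it vanishes for $\tau$ outside a fixed bounded set.

\begin{lemma}[Filtered data]\label{lem:filter}
It holds that $\int\|\mu_{\p,\tau}-u_{\p,\tau}\|_1\dx\tau\lesssim\eps$.
Further, let $g=g_\p+g_0$ with $g_0\in\BV(\R^m)$.
Then there is a signed measure $\nu$, independent of $\eps$ and with $|\nu|(\R^m)\lesssim[X]+\|g_0\|_{\BV}$, such that $\nu_\eps(\tau)=\int\Phi_\eps(t-\tau)\dx\nu(t)$ satisfies
\begin{equation}\label{eq:filter}
\bigl\|F_\eps g-Z_\p+\eps^{1/2-\alpha}\nu_\eps\bigr\|_1\lesssim[X]\eps^{3/8}.
\end{equation}
\end{lemma}
\begin{proof}
Consider one pair $p=(f,b)$.
Since $\eps W\nabla[\chi_\eps(f-\tau)]=be\,\Phi_\eps(f-\tau)$, we have $\eps\Div Y_{p,\tau}=be\,\Phi_\eps(f-\tau)+r_\tau$ with
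\[
r_\tau=\eps\chi_\eps(f-\tau)\Div W_\eps+\eps(W_\eps-W)\nabla[\chi_\eps(f-\tau)].
\]
Taking another divergence gives
\begin{equation}\label{eq:mu}
\mu_{p,\tau}=b\,\psi_\eps(f-\tau)+\eps\Phi_\eps(f-\tau)\Div(be)+\eps\Div r_\tau.
\end{equation}
We have $\|W-W_\eps\|_1\lesssim\eps$, $\|\nabla W_\eps\|_1\lesssim1$, $\|\nabla^2W_\eps\|_1\lesssim\eps^{-1}$, $\|D^2f\|_{L^1(\Omega')}\lesssim1$ and $\|\nabla^k\chi_\eps\|_1\lesssim\eps^{-k}$.
Using the product rule and integrating first in $\tau$, we get
\[
\int\|r_\tau\|_1\dx\tau\lesssim\eps,\qquad\int|Dr_\tau|(\R^d)\dx\tau\lesssim1.
\]
Together with \eqref{eq:mu}, this proves the first claim.
By \eqref{eq:pairing}, the last term in \eqref{eq:mu} contributes to $Z_p$ a function of $L^1$ norm $\lesssim[X]\eps^{1/2-\alpha+\beta}\le[X]\eps^{3/8}$.
Finally, integration by parts gives $F_\eps g_0(\tau)=-\eps^{1/2-\alpha}\int\Phi_\eps(t-\tau)\dx(\partial_1g_0)(t)$.
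Hence, \eqref{eq:filter} holds with $\nu=\partial_1g_0+\sum_l(f_l)_\#(X\Div(b_le_l))$.
\end{proof}

\paragraph{A fixed tuple}
First, we show that $Z_\p$ has a substantial variance unless $A_\eps(\p)$ is small.

\begin{lemma}[Variance bound]\label{lem:lower}
It holds that $A_\eps(\p)\lesssim\eps+\bigl(\int\min\{\sigma_\p,1\}\dx\tau\bigr)^{1/3}$.
\end{lemma}
\begin{proof}
We drop the index $\p$.
For $\eta\in(0,1]$, let $\tilde\mu_\tau=\varrho_{\eta\eps}*\mu_\tau$.
Since $\int|Du_\tau|(\R^d)\dx\tau\lesssim\eps^{-1}$, Lemma~\ref{lem:filter} gives
\[
\int\|u_\tau-\tilde\mu_\tau\|_1\dx\tau\lesssim\eta+\eps.
\]
By \eqref{eq:tube}, the support of $\tilde\mu_\tau$ has measure $\lesssim\eps^m$.
The lower bound in \eqref{eq:cov} and the identity $\gamma=m/2+\alpha+1/2$ now imply
\[
\|\tilde\mu_\tau\|_1\lesssim\eps^{m/2}\|\tilde\mu_\tau\|_2\lesssim\eps^{m/2}(\eta\eps)^{-\gamma}\|\mu_\tau\|_{H^{-\gamma}}\lesssim\eta^{-2}\sigma(\tau).
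\]
As $\|u_\tau\|_1\lesssim1$, it follows that $\|u_\tau\|_1\lesssim\|u_\tau-\tilde\mu_\tau\|_1+\eta^{-2}\min\{\sigma(\tau),1\}$.
Thus, $A_\eps\lesssim\eps+\eta+\eta^{-2}I$ with $I=\int\min\{\sigma,1\}\dx\tau\lesssim1$.
Choose $\eta=\min\{I^{1/3},1\}$, or let $\eta\to0$ if $I=0$.
\end{proof}

\paragraph{All tuples simultaneously}
A competing reconstruction may depend on $X$, so we need a bound that is uniform in $\p$.
To this end, we use the pseudometric
\[
\operatorname{dist}_\eps(\p,\p')=\sum_l\Bigl(\|b_l-b_l'\|_1+\|Df_l-Df_l'\|_{L^1(\Omega')}+\eps^{-1}\|f_l-f_l'\|_{L^\infty(\Omega')}\Bigr).
\]

\begin{lemma}[Increments]\label{lem:incr}
If $\operatorname{dist}_\eps(\p,\p')\le h\le2$, then
\begin{align}
\E\|Z_\p-Z_{\p'}\|_1&\lesssim h^{1/2},\label{eq:incr1}\\
\sup_{\|\zeta\|_\infty\le1}\sd\int\zeta(Z_\p-Z_{\p'})\dx\tau&\lesssim\eps^{m/2}h^{1/2},\label{eq:incr2}\\
\|Z_\p-Z_{\p'}\|_1&\lesssim[X]\eps^{3/8}(1+h/\eps).\label{eq:incr3}
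\end{align}
The bounds \eqref{eq:incr1} and \eqref{eq:incr2} also hold for $Z_\p$ itself with $h=1$.
\end{lemma}
\begin{proof}
It suffices to treat single pairs.
Let $\Delta_\tau=Y_{p,\tau}-Y_{p',\tau}$, and define on $\Omega'$ the function
\[
q=|W_\eps-W'_\eps|+\eps|\nabla(W_\eps-W'_\eps)|+|Df-Df'|+\eps^{-1}|f-f'|.
\]
Since $|W-W'|\lesssim|b-b'|+|Df-Df'|$, we have $\|q\|_1\lesssim h$.
Together with $\|q\|_\infty\lesssim1$, this gives $\|q\|_2\lesssim h^{1/2}$.
The product rule yields
\begin{equation}\label{eq:pointwise}
|\Delta_\tau|+\eps|\nabla\Delta_\tau|\lesssim\eps^{-m}q\,\bigl(\one_{\{|f-\tau|\le\eps\}}+\one_{\{|f'-\tau|\le\eps\}}\bigr).
\end{equation}
For a compactly supported matrix field $\Delta\in H^2$, it follows from \eqref{eq:cov} and $0\le2-\gamma\le1$ that
\begin{equation}\label{eq:sd}
\eps^{3/2-\alpha}\sd\langle X,\Div\Div\Delta\rangle\lesssim\eps^{3/2-\alpha}\|\Delta\|_{H^{2-\gamma}}\lesssim\eps^{m/2}\bigl(\|\Delta\|_2+\eps\|\nabla\Delta\|_2\bigr).
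\end{equation}
We apply this to $\Delta_\tau$, square, and integrate in $\tau$.
By \eqref{eq:pointwise}, we get $\E\|Z_p-Z_{p'}\|_2^2\lesssim\|q\|_2^2$, which implies \eqref{eq:incr1} as $\tau$ ranges over a bounded set.
Next, $\Delta=\int\zeta(\tau)\Delta_\tau\dx\tau$ satisfies $|\Delta|+\eps|\nabla\Delta|\lesssim q$, so that \eqref{eq:sd} gives \eqref{eq:incr2}.
For $Z_p$ itself, the same argument applies with $q=1$.

For \eqref{eq:incr3}, note that $\int\eps\|\nabla\Delta_\tau\|_1\dx\tau\lesssim h$ by \eqref{eq:pointwise}.
In $\eps\nabla^2Y_{p,\tau}$, every term that contains $D^2f$ or a derivative of $W_\eps$ has norm $\lesssim1$ in $L^1(\mathrm dx\,\mathrm d\tau)$.
The remaining term is $\eps W_\eps\otimes Df^{\mathrm T}(\nabla^2\chi_\eps)(f-\tau)Df$, and it differs from its counterpart for $p'$ by $\lesssim\|q\|_1/\eps$ in this norm.
Hence, $\int\eps\|\nabla^2\Delta_\tau\|_1\dx\tau\lesssim1+h/\eps$.
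Now, \eqref{eq:incr3} follows from \eqref{eq:pairing} with $u=\eps\Div\Delta_\tau$.
\end{proof}

The next proof is a chaining argument in the sense of Dudley \cite{Dud67}.
It works because a projection has $\eps^{-m}$ resolution cells, while a deformation has only about $\eps^{-d/s}$ degrees of freedom at accuracy $\eps$.
We set $\kappa=\frac12\min\{\frac18,\frac12-\frac1s\}>0$.

\begin{proposition}[Uniform concentration]\label{prop:chain}
For each $\eps$, let $\Lambda_\eps\colon L^1(\R^m)\to\R$ be deterministic, convex and $1$-Lipschitz.
Almost surely, it holds for all sufficiently small $\eps$ that
\[
\sup_{\p\in\mathcal P_M^M}|\Lambda_\eps(Z_\p)-\E\Lambda_\eps(Z_\p)|\lesssim(1+[X])\eps^\kappa.
\]
\end{proposition}
\begin{proof}
Let $h_j=2^{-j}$.
By the entropy bounds, there are deterministic $h_j$-nets $\mathcal N_j\subset\mathcal P_M^M$ for $\operatorname{dist}_\eps$ with
\[
\log|\mathcal N_j|\lesssim\ell_j\coloneqq h_j^{-d}+(\eps h_j)^{-d/s}.
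\]
Let $j_0$ and $j_1$ be the smallest indices with $h_{j_0}\le\eps^{2\kappa}$ and $h_{j_1}\le\eps^{3/4}$.
For $j_0\le j\le j_1$, we claim that
\begin{equation}\label{eq:budget}
\eps^{m/2}h_j^{1/2}\ell_j^{1/2}\le(\eps/h_j)^{m/2}+\eps^{m/2}h_j^{1/2}(\eps h_j)^{-d/(2s)}\lesssim\eps^{2\kappa}.
\end{equation}
Indeed, the first summand is $\lesssim\eps^{1/8}$.
For $d=2$, the second one equals $(\eps h_j)^{1/2-1/s}$.
For $d=3$, we have $s>5/2$, and it is at most $\eps^{2/5}h_j^{-1/10}\lesssim\eps^{3/10}$.

We apply \eqref{eq:conc} with $t$ equal to a large multiple of $\ell_j^{1/2}$, and take union bounds over the nets.
By Lemma~\ref{lem:incr} and \eqref{eq:budget}, the following two statements hold outside an event of probability $\lesssim\log(1/\eps)\exp(-\eps^{-d/s})$.
First, for $j_0\le j<j_1$, all $\p\in\mathcal N_j$ and $\p'\in\mathcal N_{j+1}$ at distance at most $2h_j$ satisfy
\[
\|Z_\p-Z_{\p'}\|_1\lesssim h_j^{1/2}+\eps^{2\kappa}.
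\]
Second, all $\p\in\mathcal N_{j_0}$ satisfy
\[
|\Lambda_\eps(Z_\p)-\E\Lambda_\eps(Z_\p)|\lesssim\eps^{m/2}\ell_{j_0}^{1/2}\lesssim\eps^{2\kappa}h_{j_0}^{-1/2}\lesssim\eps^\kappa.
\]
By the Borel--Cantelli lemma, both hold almost surely for all small $\eps$.

Now, let $\p$ be arbitrary, and let $\p_j\in\mathcal N_j$ be a nearest net point.
Summing the first statement over $j$ and using \eqref{eq:incr3} for the step from $\p_{j_1}$ to $\p$, we obtain
\[
\|Z_\p-Z_{\p_{j_0}}\|_1\lesssim\eps^\kappa+\eps^{2\kappa}\log(1/\eps)+[X]\eps^{1/8}\lesssim(1+[X])\eps^\kappa.
\]
Moreover, $\E\|Z_\p-Z_{\p_{j_0}}\|_1\lesssim\eps^\kappa$ by \eqref{eq:incr1}.
As $\Lambda_\eps$ is $1$-Lipschitz, the second statement completes the proof.
\end{proof}

\begin{theorem}[No cancellation]\label{thm:key}
Let $X$ be a texture with exponent $\alpha\le1/2$.
Almost surely, for every $M\in\N$ there is a constant $C$, depending on the realization, such that
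\begin{equation}\label{eq:key}
A_\eps(\p)^3\le C\Bigl(\eps^\kappa+\int\min\{|Z_\p|,1\}\dx\tau\Bigr)
\end{equation}
for all $\eps$ and all $\p\in\mathcal P_M^M$.
Moreover, for all such $\p$,
\begin{equation}\label{eq:plan}
g_\p\in\BV(\R^m)\quad\Longrightarrow\quad\sum_lb_l(x)\,\delta_{f_l(x)}=0\quad\text{for a.e.\ }x\in\Omega.
\end{equation}
\end{theorem}
\begin{proof}
Since $\E Z_\p(\tau)^4\lesssim\sigma_\p(\tau)^4$, the Paley--Zygmund inequality gives $\min\{\sigma_\p,1\}\lesssim\E\min\{|Z_\p|,1\}$ for every $\tau$.
Further, $\min\{|y|,1\}=|y|-(|y|-1)_+$ is a difference of convex $1$-Lipschitz functions.
Hence, Lemma~\ref{lem:lower} and two applications of Proposition~\ref{prop:chain} prove \eqref{eq:key} for small $\eps$.
The finitely many other scales are covered by $A_\eps\lesssim1$.

Assume that $g_\p\in\BV(\R^m)$, and apply Lemma~\ref{lem:filter} with $g_0=-g_\p$.
Then $Z_\p-\eps^{1/2-\alpha}\nu_\eps\to0$ in $L^1$.
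Since $\nu$ is a fixed finite measure and $\int\Phi\dx t=0$, the Lebesgue differentiation theorem for measures gives $\nu_\eps\to0$ almost everywhere.
This also covers the endpoint $\alpha=1/2$, where the prefactor does not decay.
By dominated convergence, $\int\min\{|Z_\p|,1\}\dx\tau\to0$, and \eqref{eq:key} yields $A_\eps(\p)\to0$.

Fix $x\in\Omega$.
For small $\eps$, the functions $\psi_\eps(t-\cdot)$ for distinct $t\in\{f_1(x),\dots,f_M(x)\}$ have disjoint supports.
Thus, $\int|u_{\p,\tau}(x)|\dx\tau$ eventually equals $\|\psi\|_1$ times the total variation of the measure $\sum_lb_l(x)\delta_{f_l(x)}$.
Fatou's lemma now proves \eqref{eq:plan}.
\end{proof}

\section{Identifiability and Stability}\label{sec:ident}
From now on, $T=T_0+X$ is a template as in \eqref{eq:template}.

\paragraph{Exact data}
We allow the template to be torn.
A \emph{configuration} consists of a source $z\in\BV(\Omega)$, finitely many deformations $\varphi_l\in\mathcal D$, and masks $0\le a_l\in\BV(\Omega)\cap L^\infty(\Omega)$ with $a_ka_l=0$ for $k\ne l$.
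Its image is
\[
R=\sum_l(a_lT)\circ\varphi_l^{-1}+z.
\]
The pieces may separate, touch or overlap.
We put $a=\sum_la_l$ and $b=\sum_la_l\det D\varphi_l$, and we write $\varphi=\varphi_l$ on $\{a_l>0\}$.
A configuration with one piece is called \emph{untorn}, and its image is \eqref{eq:model}.
Primes refer to a second configuration, and identities of sets and functions hold up to null sets.

\begin{theorem}[Identifiability]\label{thm:ident}
Let $\alpha\le1/2$.
Almost surely, the following holds for all pairs of configurations and all directions.
\begin{enumerate}[label=(\roman*)]
\item If $K_\theta R=K_{\theta'}R'$, then $b=b'$, and $P_\theta\varphi=P_{\theta'}\varphi'$ on $\{a>0\}$.
In particular, the removed sets $B=\{a=0\}$ and $B'=\{a'=0\}$ coincide.
If both configurations are untorn, then the diffeomorphism $\varphi'\circ\varphi^{-1}$ maps the holes $\varphi(B)$ onto the holes $\varphi'(B')$.
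\item If $K_\theta R=K_\theta R'$ for two non-parallel directions $\theta$, then $a=a'$, $\varphi=\varphi'$ on $\{a>0\}$, and $R-z=R'-z'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\p$ consist of the pairs $(P_\theta\varphi_l,a_l\det D\varphi_l)$ and $(P_{\theta'}\varphi'_k,-a'_k\det D\varphi'_k)$.
After padding with zero weights, it belongs to $\mathcal P_M^M$ for some $M$.
The sources and the terms with $T_0$ have projections in $\BV(\R^m)$.
Hence, \eqref{eq:push} gives
\begin{equation}\label{eq:difference}
K_\theta R-K_{\theta'}R'=g_\p+g_0\qquad\text{with }g_0\in\BV(\R^m).
\end{equation}
If the left-hand side vanishes, then \eqref{eq:plan} yields $b(x)\delta_{P_\theta\varphi(x)}=b'(x)\delta_{P_{\theta'}\varphi'(x)}$ for almost every $x$.
Since the Jacobians are positive, this proves (i).

Two non-parallel projections $P_\theta$ determine a point of $\R^d$.
Thus, in case (ii), we have $\varphi=\varphi'$ on $\{a>0\}$.
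The derivatives of two $C^1$ maps agree almost everywhere on the set where the maps agree, so $b=b'$ implies $a=a'$.
Finally, $R-z=\varphi_\#(bT)=R'-z'$.
\end{proof}

\begin{remark}
Consider untorn targets whose holes are empty or filled with one homogeneous material, i.e., $a=1-\one_B$ and $z=c\one_{\varphi(B)}$ with unknown $c\in\R$.
For $\alpha\le1/2$, two views determine the entire image within this class.
Indeed, (ii) determines $\varphi(B)=\Omega\setminus\varphi(\Omega\setminus B)$, and the total mass then determines $z$.
Further, (i) shows that if $|B|>0$, then no image of the form $T\circ\varphi^{-1}+z$ with $z\in\BV(\Omega)$ reproduces even one view exactly.
So the mask in \eqref{eq:model} cannot be omitted.
\end{remark}

For targets without a mask, the theorem shows that deformation and source in \eqref{eq:NT} decouple completely.

\begin{corollary}[Purely additive sources]\label{cor:NT}
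Let $\alpha\le1/2$.
Almost surely, the following holds for every $K$ with at least one view, all $\varphi,\hat\varphi\in\mathcal D$ and all $z,\hat z\in\BV(\Omega)$:
\[
K(T\circ\varphi^{-1}+z)=K(T\circ\hat\varphi^{-1}+\hat z)\quad\Longleftrightarrow\quad\varphi=\hat\varphi\ \text{ and }\ Kz=K\hat z.
\]
\end{corollary}
\begin{proof}
Assume that the data agree.
By Theorem~\ref{thm:ident}(i), the map $\varphi\circ\hat\varphi^{-1}$ preserves every line in direction $\theta$ and has Jacobian one.
Hence, it is a translation on each of these lines.
As it is the identity outside $\Omega$, we get $\varphi=\hat\varphi$, and then $Kz=K\hat z$.
The converse is clear.
\end{proof}

Thus, minimizing $\|v\|_{\mathcal V}^2+c\TV(z)$ with $c>0$ under the exact data constraint returns the true deformation $\hat\varphi=\varphi_{\hat v}$, together with a TV minimizer subject to $Kz=K\hat z$.
The number of views required then depends on the source alone.
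Next, we give a version without probability.

\begin{corollary}[Generic templates]
The conclusions of Theorem~\ref{thm:ident} hold for all $T$ in a residual subset of $L^2(\Omega)$.
\end{corollary}
\begin{proof}
It suffices that \eqref{eq:plan} holds with $T$ in place of $X$.
Let $(\zeta_k)_k$ be dense in $C_0(\R^d\times\R^m)$.
Let $\mathcal B_M$ be the set of $T\in L^2(\Omega)$ for which some $\p\in\mathcal P_M^M$ satisfies
\[
\Bigl\|\sum_l(f_l)_\#(b_lT)\Bigr\|_{\BV}\le M\qquad\text{and}\qquad\max_{k\le M}\Bigl|\sum_l\int b_l(x)\zeta_k(x,f_l(x))\dx x\Bigr|\ge\frac1M.
\]
Every $T$ that violates \eqref{eq:plan} lies in some $\mathcal B_M$.
These sets are closed, since $\mathcal P_M$ is compact in $C^1(\overline{\Omega'},\R^m)\times L^2(\Omega)$ and the $\BV$ norm is lower semi-continuous.
Fix a realization $X$ for which Theorem~\ref{thm:key} holds.
For smooth $T_0$ and $\eta>0$, the template $T_0+\eta X$ lies in no $\mathcal B_M$.
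Such templates are dense, so each $\mathcal B_M$ is nowhere dense.
\end{proof}

\paragraph{Noisy data}
Let $\mathcal C_M$ be the set of untorn configurations for which the size of $\varphi$ and the norms $\|a\|_\infty$, $\|a\|_{\BV}$ and $\|z\|_{\BV}$ are at most $M$.

\begin{theorem}[H\"older stability]\label{thm:stab}
Let $\alpha<1/2$.
There is $\rho=\rho(s,\alpha)>0$ such that, almost surely, for every $M$ there is a constant $C$ with the following properties for all pairs of configurations in $\mathcal C_M$.
For every direction $\theta$,
\begin{equation}\label{eq:stab1}
\|b-b'\|_1\le C\|K_\theta R-K_\theta R'\|_1^\rho.
\end{equation}
If $\|K_\theta R-K_\theta R'\|_1\le\delta$ for two fixed non-parallel directions, on which $C$ may now depend, then
\begin{equation}\label{eq:stab2}
\int a|\varphi-\varphi'|\dx x+\|a\circ\varphi^{-1}-a'\circ\varphi'^{-1}\|_1+\|(R-z)-(R'-z')\|_1\le C\delta^\rho.
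\end{equation}
\end{theorem}
\begin{proof}
The left-hand sides are bounded, and the case $\delta=0$ is covered by Theorem~\ref{thm:ident}.
So let $\|K_\theta R-K_\theta R'\|_1\le\delta$ with $0<\delta\le1/4$, and choose $\eps\in(\delta/2,\delta]$.
We use \eqref{eq:difference}, where $\p$ now consists of $(f,b)$ and $(f',-b')$, and $\|g_0\|_{\BV}\le C$.
By \eqref{eq:filter},
\[
\|Z_\p\|_1\le C\bigl(\eps^{-\alpha-1/2}\delta+\eps^{1/2-\alpha}+\eps^{3/8}\bigr).
\]
Thus, \eqref{eq:key} gives $A_\eps(\p)\le C\delta^{\rho_0}$ with $\rho_0=\frac13\min\{\kappa,\frac12-\alpha\}$.
Since $b,b'\ge0$, the reverse triangle inequality in $L^1(\mathrm d\tau)$ yields
\begin{equation}\label{eq:bA}
\|\psi\|_1\|b-b'\|_1\le A_\eps(\p).
\end{equation}
This proves \eqref{eq:stab1} for any $\rho\le\rho_0$.

Where $|f(x)-f'(x)|>2\eps$, we have $\int|u_{\p,\tau}(x)|\dx\tau=\|\psi\|_1(b(x)+b'(x))$.
Hence, $\int b|f-f'|\dx x\le C(\eps+A_\eps(\p))$, and two views give $\int b|\varphi-\varphi'|\dx x\le C\delta^{\rho_0}$.
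Let $S\in\{1,T\}$ and $E=(aS)\circ\varphi^{-1}-(a'S)\circ\varphi'^{-1}$.
Then
\[
\Bigl|\int E\zeta\dx x\Bigr|=\Bigl|\int S\,(b\,\zeta\circ\varphi-b'\,\zeta\circ\varphi')\dx x\Bigr|\le C\delta^{\rho_0}\|\zeta\|_{W^{1,\infty}},
\]
so that $\|\varrho_r*E\|_1\le C\delta^{\rho_0}/r$ for $r\le1$.
Further, $E$ is a sum of products of bounded $\BV$ functions with $C^\beta$ functions, which gives $\|E-\varrho_r*E\|_1\le Cr^\beta$.
Optimizing over $r$ proves \eqref{eq:stab2} with $\rho=\rho_0\beta/(1+\beta)$.
\end{proof}

For binary masks, \eqref{eq:stab1} bounds the measure of the symmetric difference of $B$ and $B'$, since the Jacobians are bounded from below.
We now turn to the masked version of \eqref{eq:NT}, namely the minimization of
\[
J_{\lambda,g}(v,a,z)=\tfrac12\|KR_{\varphi_v,a,z}-g\|_2^2+\lambda\bigl(\|v\|_{\mathcal V}^2+\TV(a)+\TV(z)\bigr)
\]
over $v\in\mathcal V$ and $a,z\in\BV(\Omega)$ with $0\le a\le1$.

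\begin{corollary}[Convergence rate]
Let $\alpha<1/2$, and let $K$ contain two non-parallel views.
Almost surely, for every admissible $(\hat v,\hat a,\hat z)$ there is a constant $C$ with the following property.
If $\|KR_{\varphi_{\hat v},\hat a,\hat z}-g\|_2\le\delta$ with $0<\delta\le1$, and $\lambda=\delta^2$, then every $(v,a,z)$ with $J_{\lambda,g}(v,a,z)\le J_{\lambda,g}(\hat v,\hat a,\hat z)$, and in particular every minimizer, satisfies
\[
\|a\circ\varphi_v^{-1}-\hat a\circ\varphi_{\hat v}^{-1}\|_1+\|(aT)\circ\varphi_v^{-1}-(\hat aT)\circ\varphi_{\hat v}^{-1}\|_1\le C\delta^\rho.
\]
\end{corollary}
\begin{proof}
We have $J_{\lambda,g}(v,a,z)\le C\delta^2$.
Hence, the three regularizers are bounded, and the projections of the two images differ by at most $C\delta$ in $L^2$ and thus in $L^1$.
Since $K_\theta$ preserves integrals, $\int z\dx x$ is bounded, and the Poincar\'e inequality bounds $\|z\|_{\BV}$.
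So both configurations lie in some $\mathcal C_M$ with $M$ independent of $\delta$, and \eqref{eq:stab2} applies.
\end{proof}

\paragraph{Unknown rough material}
New material may have a texture of its own, so that its contribution $n\in L^1(\R^m)$ to the data is not in $\BV$.
We only require
\begin{equation}\label{eq:nuisance}
\sup_\eps\|F_\eps n\|_1<\infty.
\end{equation}
This holds if $\|n(\cdot+y)-n\|_1\le C|y|^{\alpha+1/2}$ for all $y$.
It also holds almost surely if $n$ is the projection of a masked and deformed second texture with exponent $\alpha$.
To see this, apply Lemmas~\ref{lem:filter} and~\ref{lem:incr} and Proposition~\ref{prop:chain} with $\Lambda_\eps=\|\cdot\|_1$ to that texture.
Such a term may exceed the signal at every scale.

\begin{theorem}[Recovery despite rough material]\label{thm:material}
Let $X$ be a Gaussian texture with $\alpha<1/2$, and fix $M$ and $\theta$.
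Let $n$ be independent of $X$ and satisfy \eqref{eq:nuisance}.
Almost surely, the following holds for every configuration in $\mathcal C_M$, with data $g=K_\theta R+n$.
If configurations with images $R_\eps$ and weights $b_\eps$ minimize $\|F_\eps(g-K_\theta R_\eps)\|_1$ over $\mathcal C_M$ up to an error $\eps$, then $b_\eps\to b$ in $L^1$ as $\eps\to0$.
\end{theorem}
\begin{proof}
We condition on $n$ and set $\Lambda_\eps(u)=\|F_\eps n+u\|_1-\|F_\eps n\|_1$.
Comparison with the true configuration gives $\Lambda_\eps(F_\eps K_\theta(R-R_\eps))\le\eps$.
Let $\p_\eps$ be the tuple in \eqref{eq:difference} for $R$ and $R_\eps$.
By \eqref{eq:filter} and $\alpha<1/2$, we get $\Lambda_\eps(Z_{\p_\eps})\le o(1)$.
For deterministic $\p$, it holds that
\[
\E\Lambda_\eps(Z_\p)=\int\Theta\bigl(\sigma_\p(\tau),|F_\eps n(\tau)|\bigr)\dx\tau,\qquad\Theta(\sigma,c)=2\,\E(\sigma\xi_1-c)_+.
\]
By Proposition~\ref{prop:chain}, this integral tends to zero along $\p=\p_\eps$.
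The function $\Theta\ge0$ increases in $\sigma$, decreases in $c$, and is positive for $\sigma>0$.
Hence, \eqref{eq:nuisance} and Markov's inequality give, for all $\eta,c>0$,
\[
|\{\sigma_{\p_\eps}>\eta\}|\le C/c+o(1)/\Theta(\eta,c).
\]
Thus, $\sigma_{\p_\eps}\to0$ in measure.
Lemma~\ref{lem:lower} yields $A_\eps(\p_\eps)\to0$, and \eqref{eq:bA} completes the proof.
\end{proof}

\section{Sharpness of the Threshold}\label{sec:sharp}
For $\alpha>1/2$, integration along lines makes the texture differentiable.
Given a direction $\theta$, we use the coordinates $x=(t,y)$ with $t=P_\theta x$ and $y=\theta\cdot x$.

\begin{lemma}[Regular line integrals]\label{lem:C1}
Let $X$ be a texture with $\alpha>1/2$.
Almost surely, for all directions, the primitive $G(t,y)=\int_0^yX(t,y')\dx y'$ is continuously differentiable.
\end{lemma}
\begin{proof}
It suffices to show that $I(x,x')=\int_0^1X(x+u(x'-x))\dx u$ is $C^1$ on $\{x\ne x'\}$, since $G$ is locally a difference of two integrals over nondegenerate segments.
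Let $I_r$ be the same expression for $\varrho_r*X$.
A first derivative of $I_r$ is the pairing of $X$ with a test function whose Fourier transform is $\hat\varrho_r(\omega)k_{x,x'}(\omega)$, where
\[
k_{x,x'}(\omega)=-i\omega_j\int_0^1c(u)e^{-i\omega\cdot(x+u(x'-x))}\dx u,\qquad c(u)\in\{u,1-u\}.
\]
We have $|k_{x,x'}(\omega)|\le C|\omega|(1+|\omega\cdot(x'-x)|)^{-1}$, and the Lipschitz constant of $k$ in $(x,x')$ is at most $C|\omega|^2$.
Fix $0<\eta<\alpha-1/2$.
Splitting $\omega$ into components parallel and orthogonal to $x'-x$ shows that
\[
\int(1+|\omega|)^{2+2\eta-d-2\alpha}\bigl(1+|\omega\cdot(x'-x)|\bigr)^{2\eta-2}\dx\omega
\]
is locally bounded on $\{x\ne x'\}$.
We interpolate the two bounds on $k$ with weights $1-\eta$ and $\eta$, and use \eqref{eq:cov}.
It follows that $\nabla I_r$ is locally bounded and locally $\eta$-H\"older continuous in mean square, and hence in every moment norm, uniformly in $r$.
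By Kolmogorov's criterion, $\sup_r\E\|\nabla I_r\|_{C^{\eta/2}}<\infty$ on every closed ball in $\{x\neq x'\}$.
By Fatou's lemma, these norms almost surely stay bounded along a subsequence $r\to0$.
Since $I_r\to I$ locally uniformly, $I$ is $C^1$.
\end{proof}

The following deterministic construction applies, in particular, to every $C^1$ template.
Its idea is that thin stripes nearly parallel to one view can be modified so as to change this view substantially, while the other views see only an average.

\begin{proposition}[Indistinguishable holes]\label{prop:holes}
Let $d=2$, and let $\theta_1,\dots,\theta_N$ be directions.
Assume that on some open disc $T$ is continuous and has a $C^1$ primitive along each $\theta_j$.
Then this disc contains sets $B$ and $B'$ such that $K_{\theta_j}(\one_BT)=K_{\theta_j}(\one_{B'}T)$ for all $j$, both are finite unions of bi-Lipschitz images of discs with disjoint closures, and $B'$ has one more component than $B$.
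\end{proposition}
\begin{proof}
If $T$ vanishes on the disc, there is nothing to prove.
Otherwise, we may assume that the origin lies in the disc and $T(0)=1$, and that the directions are $N\ge2$ pairwise non-parallel ones.
It suffices to find the sets for $T_r=T(r\,\cdot)$ with small $r$, inside a bounded region that does not depend on $r$.
Let $G_j$ be the primitive of $T-1$ along $\theta_j$ that vanishes on $\{y=0\}$.
Since $\nabla G_j(0)=0$, the primitives $G_{j,r}=r^{-1}G_j(r\,\cdot)$ of $T_r-1$ satisfy
\begin{equation}\label{eq:flat}
\nabla G_{j,r}\to0\quad\text{locally uniformly as }r\to0.
\end{equation}
Let $Q=\{x:|P_{\theta_j}x|\le1\text{ for all }j\}$.
Let $\mathcal Y$ be the space of tuples $g=(g_j)_{j=1}^N$ of Lipschitz functions that vanish outside $[-1,1]$ and whose moments up to order $N-2$ agree with those of $Ku$ for some $u\in L^\infty(Q)$.
By $\|g\|$ we denote the largest of their Lipschitz constants.

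\emph{Step 1: Rectangles.}
For each $j$, we choose finitely many closed rectangles $Q_{jk}=I_{jk}\times J_{jk}$ in the coordinates of $\theta_j$.
We require that the interiors of the $I_{jk}$ cover $[-1,1]$, that $Q_{jk}\cap\{|t|\le1\}\subset Q$, and that all rectangles are pairwise disjoint.
To achieve this, we first select segments $I_{jk}\times\{y_{jk}\}$ by induction on $j$.
As $Q$ is circumscribed about the unit disc, its chords in the directions $\theta_j$ have lengths bounded from below, and we use only shorter segments.
By connectedness, finitely many disjoint closed segments of this kind cannot cover a chord.
So the relative interior of every chord in direction $\theta_j$ contains a point outside the earlier segments.
This point satisfies $|P_{\theta_i}x|<1$ for $i\ne j$, and so does a short segment through it that avoids the earlier ones.
We pass to a finite subcover of $[-1,1]$ and perturb the $y_{jk}$ to be distinct.
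At the end, we thicken all segments slightly.
We also fix two further squares $Q_0,Q_*\subset Q$, aligned with $\theta_1$ and disjoint from each other and from the rectangles.

\emph{Step 2: A linear right inverse.}
Let $g\in\mathcal Y$.
The moments of $Ku$ up to order $N-2$ depend only on those of $u$ up to the same order.
Hence, we can choose $w_0$, linearly in the moments of $g$ and from a fixed finite span of tensor products in $C_c^\infty(\operatorname{int}Q_0)$, such that $Kw_0$ has the same moments as $g$.
Then $g_j-K_{\theta_j}w_0=h_j^{(N-1)}$ with $h_j$ supported in $[-1,1]$.
Take $\zeta_{jk}\in C_c^\infty(\operatorname{int}I_{jk})$ with $\sum_k\zeta_{jk}=1$ on $[-1,1]$, and $\eta_{jk}\in C_c^\infty(\operatorname{int}J_{jk})$ with integral one.
Define
\[
w_{jk}=\Bigl(\prod_{i\ne j}\frac{\theta_i\cdot\nabla}{P_{\theta_j}\theta_i}\Bigr)\bigl[\zeta_{jk}(t)h_j(t)\eta_{jk}(y)\bigr].
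\]
Then $K_{\theta_i}w_{jk}=0$ for $i\ne j$, and $K_{\theta_j}w_{jk}=(\zeta_{jk}h_j)^{(N-1)}$.
Letting $w$ run through $w_0$ and the $w_{jk}$, we thus have $\sum_wKw=g$.
Each $w$ is supported in $Q$ and in a fixed compact subset of the interior of its rectangle.
In the coordinates of this rectangle, it is a finite sum of terms $q(t)\eta(y)$, where $\eta\in C_c^\infty$ is fixed and $\|q\|_{W^{1,\infty}}\le C\|g\|$.
Moreover, $g\mapsto w$ is continuous for uniform convergence.
We fix $c_0\in(0,1]$ such that $\|g\|\le c_0$ implies $\|w\|_\infty\le1/4$ for all $w$.

\emph{Step 3: Replacing densities by sets.}
Let $\|g\|\le c_0$, and consider one $w$ whose rectangle is aligned with $\theta_j$.
For large $n\in\N$ and $l\in\mathbb Z$, put
\[
y_l(t)=nt+l/n,\qquad w_l(t)=w(t,y_l(t)),\qquad\tilde y_l(t)=y_l(t)+w_l(t)/n.
\]
Let $S(w)$ be the intersection of the open rectangle with $\bigcup_l\{y_l(t)-\frac1{2n}<y<\tilde y_l(t)\}$, and let $S^0(w)$ be defined in the same way with $y_l$ in place of $\tilde y_l$.
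The set $S^0(w)$ is a finite union of convex polygons with disjoint closures.
It is carried onto $S(w)$ by the bi-Lipschitz map that is piecewise affine in $y$, fixes the lines $y=y_l(t)\pm\frac1{2n}$, and sends $y_l(t)$ to $\tilde y_l(t)$.
The difference $D_w=\one_{S(w)}-\one_{S^0(w)}$ is supported in $Q$.
We claim that
\begin{equation}\label{eq:stripes}
\|KD_w-Kw\|\le C\|g\|/n.
\end{equation}

In the view $\theta_j$, we have $K_{\theta_j}D_w(t)=n^{-1}\sum_lw(t,nt+l/n)$.
By Poisson summation, $n^{-1}\sum_l\eta(nt+l/n)-\int\eta\dx y$ tends to zero in $C^1$ faster than any power of $1/n$.
This proves the claim for this view.

The rays of any other view are the lines $y=\tau+ct$ with a fixed slope $c$.
Up to constant factors, $\tau$ is the detector coordinate and $\mathrm dt$ is the length element.
Such a line meets the graphs of $y_l$ and $\tilde y_l$ at the unique abscissae $t_l(\tau)$ and $\tilde t_l(\tau)$ with
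\[
(n-c)t_l=\tau-l/n=(n-c)\tilde t_l+w_l(\tilde t_l)/n,
\]
and the integral of $D_w$ along it is $\sum_l(t_l-\tilde t_l)$.
Here, $w_l'/n=\partial_yw+n^{-1}\partial_tw=O(\|g\|)$, $|t_l-\tilde t_l|=O(n^{-2})$, and $\partial_yw$ has Lipschitz constant $O(\|g\|)$.
Therefore, for almost every $\tau$,
\[
\frac{\mathrm d}{\mathrm d\tau}(t_l-\tilde t_l)=\frac1{n-c}-\frac1{n-c+w_l'(\tilde t_l)/n}=\frac{\partial_yw(t_l,\tau+ct_l)+O(\|g\|/n)}{n(n-c)}.
\]
The points $t_l$ have spacing $1/(n(n-c))$, and only $O(n^2)$ of them contribute.
So the sum over $l$ differs by $O(\|g\|/n)$ from $\int\partial_yw(t,\tau+ct)\dx t$, which is the derivative of the line integral of $w$.
This proves \eqref{eq:stripes}.
We fix $n$ such that $\|\sum_wKD_w-g\|\le c_0/4$ whenever $\|g\|\le c_0$.

\emph{Step 4: A fixed point.}
Choose an open triangle $\Delta\subset Q_*$ with $\|K\one_\Delta\|\le c_0/4$.
For this, take a base that is parallel to no view, and an apex close to its midpoint.
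On the ball $\{g\in\mathcal Y:\|g\|\le c_0\}$, define
\[
\Gamma(g)=g-K(T_rD),\qquad D=\sum_wD_w-\one_\Delta.
\]
The projection $K_{\theta_i}((T_r-1)D)$ is a signed sum of values of $G_{i,r}$ at the points where the ray meets the above graphs and the boundary of $\Delta$.
For our fixed $n$, the number of these points and their Lipschitz constants as functions of the ray are bounded independently of $g$.
By \eqref{eq:flat}, we can thus choose $r$ such that $\|K((T_r-1)D)\|\le c_0/2$ on the whole ball.
Since $D$ is supported in $Q$, the map $\Gamma$ sends the ball into itself.

The ball is convex and compact for uniform convergence.
If $g$ converges uniformly, then $D$ converges in $L^1$.
Hence, $\Gamma(g)$ converges in $L^1$, and by the Lipschitz bound also uniformly.
By Schauder's theorem, $\Gamma$ has a fixed point, for which $K(T_rD)=0$.
The sets $B=\bigcup_wS(w)$ and $B'=\Delta\cup\bigcup_wS^0(w)$ have the required properties.
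\end{proof}

\begin{theorem}[Failure above the threshold]\label{thm:sharp}
Let $T=T_0+X$ with $\alpha>1/2$.
Almost surely, the following holds for every $K$ that consists of finitely many views.
\begin{enumerate}[label=(\roman*)]
\item For every ball $B$ with $\overline B\subset\Omega$, there is $z\in\BV(\Omega)$ with $K((1-\one_B)T+z)=KT$.
\item Let $d=2$, and let $T_0$ be $C^1$ on some nonempty open subset of $\Omega$.
Then there are sets $B,B'\subset\Omega$ of finite perimeter with different finite numbers of components such that $K((1-\one_B)T)=K((1-\one_{B'})T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from Lemma~\ref{lem:C1} and Proposition~\ref{prop:holes}.
For (i), we use the classical product construction of invisible functions, cf.\ \cite{Lor49,SSW77}.
Let $u=\one_BX$.
Let $E_j$ be the convolution along $\theta_j$ with a function $\eta\in C_c^\infty(\R)$ of integral one and small support, so that $K_{\theta_j}(\Id-E_j)=0$.
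As the $E_j$ commute,
\[
z_0=u-\prod_j(\Id-E_j)u
\]
satisfies $Kz_0=Ku$, and it is supported in $\Omega$.
Further, $z_0$ is a finite sum of convolutions of the functions $E_ju$ with finite measures.
In the coordinates of $\theta_j$, write $B=\{y_-(t)<y<y_+(t)\}$, where $y_\pm\in W^{1,1}_{\mathrm{loc}}$ are continuous and agree outside the shadow of $B$.
With $G$ from Lemma~\ref{lem:C1}, integration by parts gives $E_ju(t,y)=F(t,y,y_+(t))-F(t,y,y_-(t))$, where
\[
F(t,y,y')=\eta(y-y')G(t,y')+\int_0^{y'}\eta'(y-y'')G(t,y'')\dx y''
\]
is continuously differentiable.
Hence, $E_ju\in W^{1,1}$ and $z_0\in\BV(\Omega)$.
The source $z=\one_BT_0+z_0$ proves (i).
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For templates with a known random texture and targets of the form \eqref{eq:model}, the number of views needed to identify new holes is governed by the roughness of the template.
One exact view identifies them up to a diffeomorphism if $\alpha\le1/2$, and no finite number of views does so if $\alpha>1/2$.
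This suggests that the fine structure of a template should be kept, and that holes should be modeled by a mask in addition to a source.

Our results concern the continuum model and global minimizers.
The exponent $\rho$ is not optimized, the constants depend on the texture, and at $\alpha=1/2$ we prove uniqueness without a rate.
It remains open to find the optimal rate, and to decide whether a multi-level scheme such as the one in \cite{NT21} reaches the global minimizer in the presence of holes.

\end{document}
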